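\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Worst-Case Erasure Threshold\\ of Transitive Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly transitive linear codes achieve capacity on erasure channels, and Kumar and Pfister conjectured that transitivity is enough if the minimum distance and the dual distance both grow.
This paper determines how much these weaker hypotheses give when the distances are linear.
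Fix a rate $r\in(0,1)$.
As $\delta\to0$, the smallest erasure threshold of a sequence of transitive binary linear codes with relative distance and relative dual distance at least $\delta$ has order $(\delta\log(1/\delta))^{1/\lceil 1/r\rceil}$.
When the field may grow with the blocklength, we locate exactly where the counterexamples end: relative distances $\delta$ and $\delta^\perp$ force capacity if $\sqrt{\delta}+\sqrt{\delta^\perp}>1$, while cyclic codes of a suitable rate miss it if the sum is below $1$.
For binary codes, the counterexamples end before the Gilbert--Varshamov bound.
At every rate in $(0,1)$, linear codes that meet this bound together with their duals achieve capacity on the binary erasure channel, with no symmetry assumed.
\end{abstract}

\begin{IEEEkeywords}
capacity-achieving codes, dual distance, erasure channels, EXIT functions, Gilbert--Varshamov bound, MAP decoding, transitive codes.
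\end{IEEEkeywords}

\section{Introduction}

Distance and symmetry are the two properties for which algebraic codes have traditionally been designed.
It is natural to ask what they guarantee against random noise.
For symmetry, Kumar and Pfister~\cite{KP} gave a striking answer, found independently for Reed--Muller codes in~\cite{KMSU}.
Linear codes with doubly transitive permutation groups, growing length, and rates tending to $r\in(0,1)$ achieve capacity on the binary erasure channel (BEC) under bitwise maximum a posteriori (MAP) decoding.

Kumar and Pfister also asked whether distance can replace part of the symmetry.
They conjectured that their theorem holds for transitive binary codes whose minimum distance and dual distance tend to infinity \cite[Sec.~V-B]{KP}, \cite[Conj.~33]{Six}.
This article finds the worst codes that such hypotheses allow.
Let $H_2$ be the binary entropy function.
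The \emph{threshold} of a code sequence is the supremum of the erasure probabilities at which its bit erasure rate vanishes.
Our main result is the following.

\begin{theorem*}
Fix $r\in(0,1)$ and let $L=\lceil 1/r\rceil$.
Let $\tau(r,\delta)$ be the infimum of the thresholds of all sequences of transitive binary linear codes with limiting rate $r$ whose relative distance and relative dual distance are asymptotically at least $\delta$.
There is a constant $c_r>0$ such that, for all sufficiently small $\delta>0$,
\[
 c_r\,H_2(\delta)^{1/L}\le\tau(r,\delta)\le\big(8L^2H_2(\delta)\big)^{1/L}.
\]
\end{theorem*}

In particular, the conjecture fails even for linear distances.
The theorem also measures what transitivity is worth.
Without it, the worst threshold has order $H_2(\delta)$ (Section~\ref{sec:without}).
Transitivity replaces this quantity by its $L$-th root, so the gain is a step function of the rate.

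Two further results show that the counterexamples disappear once the relative distances $\delta$ and $\delta^\perp$ of the code and its dual are large enough.
If the field may grow with the length, the boundary is exactly
\[
 \sqrt{\delta}+\sqrt{\delta^\perp}=1 .
\]
In that setting, the worst threshold of transitive rate-$1/2$ codes with $\delta=\delta^\perp$ is exactly $\min\{\sqrt\delta,1/2\}$ (Theorem~\ref{thm:large}).
For binary codes, we prove that \emph{every sequence of linear codes with limiting rate in $(0,1)$ that meets the Gilbert--Varshamov (GV) bound, and whose duals do too, achieves capacity on the BEC} (Theorem~\ref{thm:gv}).
At rate $1/2$, for instance, such a code is guaranteed to correct only $11\%$ of worst-case erasures, yet it must correct any fraction below $50\%$ of random ones.

Several earlier results bear on these questions.
The closest is that of Kumar, Calderbank, and Pfister~\cite{KCP}, who weakened double transitivity to transitivity with growing orbits of the point stabilizer.
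Z\'emor and Cohen~\cite{ZC} and Tillich and Z\'emor~\cite{TZ} studied what distance alone implies: the block erasure probability has a sharp transition, located at $2\delta$ or above.
Generalized Hamming weights were used in~\cite{PSZ} to pass from bit to block thresholds.
For Reed--Muller codes of constant rate, the gap to capacity at length $N$ is now known to be $N^{-1/2+o(1)}$~\cite{HKMU}.
We are not aware of an earlier result that derives capacity from the two-sided GV bound.

Our examples need transitive binary codes of rate $1-O(H_2(\delta))$ and relative distance $\delta$.
We obtain them from random one-sided ideals in a group algebra, a method due to Bazzi and Mitter~\cite{BM} and extended to metacyclic groups in~\cite{BW,BMS}.
The new step is a count of low-weight words by the ranks of their Fourier matrices, which loses only a constant factor in the redundancy.
The matching lower bound combines a junta argument in the style of Dinur and Friedgut~\cite{DF} with a packing argument inside the erased set.
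The proof of the GV result uses posterior sampling, as in the rate bounds of Alrabiah and Guruswami~\cite{AG}, and the spectral view of dual distance from~\cite{FT,NS}.
What is new there is that the two bounds are applied to the same extrinsic information, on a channel where they conflict.

Section~\ref{sec:prelim} collects the background.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of the main theorem.
Section~\ref{sec:force} treats the distances that force capacity, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

All codes are linear, and we use the following conventions.
\begin{itemize}
\item A code $\C\subseteq\F_q^N$ has dimension $K$, rate $R=K/N$, minimum distance $d$, and dual distance $d^\perp$. It is \emph{transitive} if its permutation group is.
\item A sequence $\{\C_n\}$ has \emph{parameters} $(r,\delta,\delta^\perp)$ if $N\to\infty$, $R\to r\in(0,1)$, $\liminf d/N\ge\delta>0$, and $\liminf d^\perp/N\ge\delta^\perp>0$. We usually drop the index $n$.
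\item A superscript $\perp$ marks a quantity computed for the dual code.
\item Logarithms are to base $2$, and $H_2^{-1}$ takes values in $[0,1/2]$.
\end{itemize}

\subsection{Erased Subcodes and EXIT Functions}

For $E\subseteq[N]$, let $\C(E)$ be the subcode supported in $E$.
Write $k(E)$ for its dimension and $S(E)$ for the union of the supports of its words.
If $E$ is erased, then $S(E)$ is the set of symbols that cannot be recovered.
Let $E$ contain each position independently with probability $p$.
The bit and block erasure probabilities are $P_b(p)=\E|S(E)|/N$ and $P_B(p)=\Pr(k(E)>0)$.
Define
\[
 f(p)=\frac{\E\,k(E)}{N},\qquad h_i(p)=\Pr\big(i\in S(E\cup\{i\})\big).
\]
The extrinsic information transfer (EXIT) function $h$ is the average of the $h_i$.
It is non-decreasing, and it equals each $h_i$ if $\C$ is transitive.
The difference $k(E\cup\{i\})-k(E\setminus\{i\})$ is the indicator of $i\in S(E\cup\{i\})$.
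This gives the standard identities~\cite[Sec.~II]{KP}
\begin{equation}
 P_b(p)=p\,h(p),\qquad f'=h,\qquad \int_0^1h(p)\,dp=R. \label{eq:area}
\end{equation}
The columns of a generator matrix indexed by $E^c$ have rank $K-k(E)$.
Hence $k^\perp(E^c)=k(E)+|E^c|-K$, and so
\begin{equation}
\begin{aligned}
 f^\perp(1-p)&=f(p)+1-p-R,\\
 h^\perp(1-p)&=1-h(p).
\end{aligned}\label{eq:dual}
\end{equation}

\subsection{Thresholds}

\begin{definition}
The threshold of a sequence with limiting rate $r$ is $p^*=\sup\{p : P_b(p)\to0\}$.
The sequence \emph{achieves capacity} if $p^*=1-r$.
\end{definition}

Since $P_b\le P_B\le(N/d)P_b$, the bit and block thresholds coincide when the distance is linear.
All our results therefore hold for both decoders.

\begin{lemma}
\label{lem:basic}
Consider a sequence with $N\to\infty$ and $R\to r\in(0,1)$, and let $0<p<1$.
\begin{enumerate}[a)]
\item We have $p^*<p$ if and only if $\limsup f(p)>0$.
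\item The sequence achieves capacity if and only if $f(1-r)\to0$, and if and only if the dual sequence achieves capacity.
\item If $f(p)$ is bounded away from $0$, then $P_B(p)\to1$ and
\[
 d/N\le(1-1/q)\,p\,h(p)+o(1).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $f$ is $1$-Lipschitz, and $(p-p')h(p')\le f(p)\le P_b(p)$ for $p'<p$.
This gives a).
By~\eqref{eq:dual}, $f(p)\ge p-1+R$ and $f^\perp(r)=f(1-r)+o(1)$, so b) follows from a).

For c), changing one position changes $k(E)$ by at most $1$.
Thus $k(E)$ has variance at most $N$ and tends to infinity in probability.
The average weight in $\C(E)$ is $(1-1/q)|S(E)|$, and this is at least $(1-q^{-k(E)})d$.
Now take expectations.
\end{IEEEproof}

\subsection{Monotone Sets}

Let $\Omega$ be a family of subsets of a finite set that is closed under taking supersets, and put $\mu_p(\Omega)=\Pr(E\in\Omega)$.
Each $h_i$ has this form.
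We quote two results.
The first is~\cite[Thm.~2.38]{Grimmett}
\begin{equation}
 \mu_{p^\gamma}(\Omega)\le\mu_p(\Omega)^\gamma\qquad(0<p<1,\ \gamma\ge1). \label{eq:power}
\end{equation}
The second is Friedgut's junta theorem, in which we have written the total influence as $d\mu_p(\Omega)/dp$.

\begin{theorem}[\cite{Friedgut}]
\label{thm:junta}
For all $\zeta,I,\epsilon>0$ there is a $j$ with the following property.
If $b\in[\zeta,1-\zeta]$ and $d\mu_p(\Omega)/dp\le I$ at $p=b$, then some family $\Omega'$ that depends on at most $j$ coordinates satisfies $\mu_b(\Omega\triangle\Omega')\le\epsilon$.
\end{theorem}

\section{Transitive Codes with Small Thresholds}
\label{sec:upper}

We will place a large subcode of the $L$-fold repetition code between two good transitive codes.
The next proposition supplies those codes.

\begin{proposition}
\label{prop:chain}
Let $\ell\ge3$ be odd, and let $0<\delta_0<1/2$ satisfy $4\ell H_2(\delta_0)<1$.
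For infinitely many $N$, there is a chain $\V\subset\dots\subset\U$ of binary codes of length $N$, all invariant under one transitive group, such that
\begin{enumerate}[a)]
\item $\V$ and $\U$ have rates $1/\ell+o(1)$ and $1-1/\ell+o(1)$,
\item consecutive dimensions differ by $o(N)$, and
\item $\U$ and $\V^\perp$ have minimum distance greater than $\delta_0N$.
\end{enumerate}
\end{proposition}

\subsection{The Ensemble}

Let $m\equiv-1\pmod\ell$ be an odd prime for which the order $\nu$ of $2$ modulo $m$ is at least $m^{1/3}$.
At most $T^2$ primes divide $\prod_{j\le T}(2^j-1)$, so the prime number theorem for progressions gives infinitely many such $m$.
Let $M=\F_{m^2}$ and let $\alpha\in M^*$ have order $\ell$.
Since $\gcd(\ell,m-1)=1$, the subgroup $\langle2,\alpha\rangle$ of $M^*$ has order $\nu\ell$.
Let $\Xi$ be a set of representatives for its cosets.

Let $\K=\F_{2^\nu}$, and fix a nontrivial additive character $\psi\colon M\to\K^*$.
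For $y\colon M\to\F_2$, put $\hat y(\zeta)=\sum_zy(z)\psi(\zeta z)$.
Since $|M|$ is odd, this transform is a bijection onto the $\K$-valued functions with $\hat y(2\zeta)=\hat y(\zeta)^2$.

A word $x$ of length $N=\ell m^2$ consists of \emph{blocks} $x_t\colon M\to\F_2$ for $t\in\mathbb{Z}_\ell$.
For $\xi\in M^*$, define an $\ell\times\ell$ matrix over $\K$ by
\[
 X_\xi(a,b)=\hat x_{b-a}(\alpha^a\xi),\qquad a,b\in\mathbb{Z}_\ell .
\]
The bit $\hat x_t(0)$ and the entries on the diagonals $b-a=t$ of the matrices $X_\xi$, $\xi\in\Xi$, can be chosen freely, and together they determine $x_t$.

Given subspaces $W_\xi\subseteq\K^\ell$, consider the code of all $x$ such that each row of $X_\xi$ lies in $W_\xi$ for every $\xi\in\Xi$.
Translating all blocks by a common element of $M$ multiplies each row by a scalar.
The substitution $x_t(z)\mapsto x_{t+1}(\alpha z)$ replaces $X_\xi(a,b)$ by $X_\xi(a-1,b)$.
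These permutations generate a transitive group that preserves the code.
The group also preserves the subcode on which all $\hat x_t(0)$ vanish.

Independently for each $\xi\in\Xi$, choose a uniformly random pair $W'_\xi\subset W_\xi$ consisting of a line and a hyperplane.
Let $\U$ be the code defined by the hyperplanes.
Let $\V$ be the code defined by the lines and the conditions $\hat x_t(0)=0$.

\subsection{Counting Words by Rank}

Put $J(x)=\sum_{\xi\in\Xi}\rank X_\xi$.

\begin{lemma}
\label{lem:count}
For $J\ge1$, the number of words of weight at most $\delta_0N$ with $J(x)=J$ is at most
\[
 (2N)^{3\ell J}\,2^{4\ell\nu JH_2(\delta_0)}.
\]
\end{lemma}
\begin{IEEEproof}
We first recall a known fact (see~\cite{BM}).
A coset of a transitive binary code of dimension $k$ has at most $2^{kH_2(\omega)}$ words of relative weight $\omega$.
Indeed, a uniformly random such word is determined by its values on any information set.
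Bound its entropy by the sum of the entropies of these $k$ bits, average over the images of the set under the group, and use the concavity of $H_2$.

For $s\ge0$, call row $a$ of $X_\xi$ \emph{$s$-new} if it is not in the span of rows $a+1,\dots,a+s$.
Call column $b$ \emph{$s$-new} if it is not in the span of columns $b-s,\dots,b-1$.
Let $\Phi(s)$ be the sum over $a$ of the rank of rows $a+1,\dots,a+s$.
The number of $s$-new rows is $\Phi(s+1)-\Phi(s)$, and these numbers sum to $\ell\rank X_\xi$.
The same holds for columns.
So if $n_s$ counts the $s$-new rows and columns of all the matrices, then
\begin{equation}
 \sum_{s\ge0}n_s=2\ell J. \label{eq:ns}
\end{equation}

The \emph{type} of $x$ records which rows and columns are $s$-new for each $s$, together with the relative weights $\omega_t$ of the blocks.
Nothing is $s$-new for $s\ge\ell$, so the first record lists $2\ell J$ items out of $2\ell^2|\Xi|\le2N$.
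Hence there are at most $(2N)^{3\ell J}$ types.
The type determines the parities $\hat x_t(0)$.

Fix a type and a starting index $t$, and reveal the blocks in the order $x_t,x_{t+1},\dots,x_{t+\ell-1}$.
Consider an entry $(a,b)$ of $X_\xi$ on diagonal $t+j$, and let $s=\lfloor j/2\rfloor$.
The submatrix with rows $a,\dots,a+s$ and columns $b-s,\dots,b$ has the form
\[
 \begin{pmatrix}u^{\mathsf T}&X_\xi(a,b)\\ B&v\end{pmatrix}.
\]
All entries of $u$, $v$, and $B$ lie on the diagonals $t,\dots,t+j-1$, which have been revealed.
Suppose that neither row $a$ nor column $b$ is $s$-new.
Then $u^{\mathsf T}=y^{\mathsf T}B$ and $X_\xi(a,b)=y^{\mathsf T}v$ for some $y$, and the system $By'=v$ has a solution.
Every solution satisfies $X_\xi(a,b)=u^{\mathsf T}y'$, so the entry is already determined.
(For $s=0$, it is zero.)

Each row and each column meets a diagonal once, so at most $n_s$ of the entries that describe $x_{t+j}$ are left free.
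The block therefore lies in a known coset of a translation-invariant code of dimension at most $\nu n_s$.
By the fact above, the logarithm of the number of words of this type is at most
\[
 \nu\sum_{j=0}^{\ell-1}n_{\lfloor j/2\rfloor}H_2(\omega_{t+j}).
\]
This holds for every $t$, and the $n_s$ do not depend on $t$.
Averaging over $t$ and using~\eqref{eq:ns} and concavity gives the bound $4\ell\nu JH_2(\delta_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:chain}]
Part a) is a dimension count.
For b), pass from $\V$ to $\U$ by dropping the conditions at frequency $0$ and then enlarging the subspaces one dimension at a time.
Each step adds at most $\ell\nu\le\ell m=o(N)$ to the dimension.

For c), a nonzero word with $J(x)=0$ has constant blocks, so its weight is at least $N/\ell>\delta_0N$.
A fixed $j$-dimensional subspace lies in a random hyperplane with probability at most $|\K|^{-j}$.
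Thus $\Pr(x\in\U)\le2^{-\nu J(x)}$.
By Lemma~\ref{lem:count}, the probability that $\U$ has distance at most $\delta_0N$ is at most
\[
 \sum_{J\ge1}\Big[(2N)^{3\ell}\,2^{-\nu(1-4\ell H_2(\delta_0))}\Big]^J .
\]
This tends to $0$ because $\nu\ge m^{1/3}$.

By Parseval's identity, the inner product of words $x$ and $y$ is
\[
 \sum_t\hat x_t(0)\hat y_t(0)+\sum_{\xi\in\Xi}\mathrm{Tr}_{\K/\F_2}\sum_{a,b}X_\xi(a,b)Y_{-\xi}(a,b).
\]
So $\V^\perp$ is the code defined by the representatives $-\Xi$ and the independent uniform hyperplanes $(W'_\xi)^\perp$.
The same estimate applies to it.
\end{IEEEproof}

\subsection{The Construction}

\begin{theorem}
\label{thm:upper}
Let $r\in(0,1)$ and $L=\lceil1/r\rceil$.
For all sufficiently small $\delta>0$, some sequence of transitive binary codes with parameters $(r,\delta,\delta)$ has $p^*\le(8L^2H_2(\delta))^{1/L}$.
\end{theorem}
\begin{IEEEproof}
Let $\ell$ be the largest odd integer with $4\ell LH_2(\delta)<1$.
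For small $\delta$, we have $\ell\ge1/(8LH_2(\delta))$ and $\ell\ge L/(1-r)$.
Since $H_2(L\delta)\le LH_2(\delta)$, Proposition~\ref{prop:chain} applies with $\delta_0=L\delta$.
The number
\[
 \rho=\frac{Lr-1+L/\ell}{L-1}
\]
satisfies $1/\ell\le\rho\le1-L/\ell$.
Choose $\V'\subseteq\U'$ in the chain with rates tending to $\rho$ and $1-L/\ell$, and put
\[
 \C=\{(u+v_1,\dots,u+v_L) : u\in\U',\ v_1,\dots,v_L\in\V'\}.
\]
This code has length $LN$ and dimension $\dim\U'+(L-1)\dim\V'$, so its rate tends to $r$.
It is invariant under the group of the chain and under permutations of the $L$ parts, so it is transitive.
Because $\V^L\subseteq\C\subseteq\U^L$, both $\C$ and $\C^\perp$ have distance greater than $\delta LN$.

Let $T\subseteq[N]$ be the set of positions erased in all $L$ parts.
The erased set covers $(u,\dots,u)$ for every $u\in\U'(T)$, and $\dim\U'(T)\ge|T|-(N-\dim\U')$.
Therefore $Lf(p)\ge p^L-L/\ell-o(1)$, and Lemma~\ref{lem:basic}(a) gives $p^*\le(L/\ell)^{1/L}$.
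\end{IEEEproof}

\section{A Matching Lower Bound}
\label{sec:lower}

We first show that no transitive code of rate $r$ is much worse than the $L$-fold repetition code at small $p$.
The proof adapts the method of~\cite{DF}.

\begin{lemma}
\label{lem:diversity}
For every integer $L\ge2$ and $\eta\in(0,1)$, there is an $A$ such that every monotone $\Omega$ with $\int_0^1\mu_p(\Omega)\,dp\le\frac1{L-1}-\eta$ satisfies $\mu_p(\Omega)\le Ap^{L-1}$ for all $p$.
\end{lemma}
\begin{IEEEproof}
Let $a=\eta/4$.
For a set $T$ with $|T|\le L-2$, let $\Omega^T=\{E : E\cup T\in\Omega\}$.
Then $\mu_p(\Omega)\ge p^{L-2}\mu_p(\Omega^T)$.
It follows that
\begin{equation}
 \mu_a(\Omega^T)<1-\eta/2, \label{eq:noboost}
\end{equation}
since otherwise the integral would be at least $(1-\eta/2)(1-a)/(L-1)>\frac1{L-1}-\eta$.

Choose $b\in[a/2,a]$ at which $d\mu_p(\Omega)/dp\le2/a$.
Apply Theorem~\ref{thm:junta} with $\epsilon=(\eta/2)(a/2)^{2L-3}$.
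The resulting set $D$ of coordinates has size bounded in terms of $L$ and $\eta$.
For $T\subseteq D$, let $g_p(T)=\mu_p(\Omega\mid E\cap D=T)$.
Under $\mu_b$, the mean of $g_b(1-g_b)$, evaluated at $E\cap D$, is at most $\epsilon$.

Suppose that $T\subseteq D$, $|T|\le L-2$, and $g_b(T)\ge b^{L-1}$.
The last inequality then holds for all supersets of $T$ in $D$.
Restricting the mean to the event $T\subseteq E$ and using~\eqref{eq:noboost} gives
\[
 \epsilon\ge b^{L-1}b^{|T|}\big(1-\mu_b(\Omega^T)\big)>b^{2L-3}\eta/2\ge\epsilon,
\]
a contradiction.
So $g_b(T)<b^{L-1}$ whenever $|T|\le L-2$, and~\eqref{eq:power} gives $g_p(T)\le p^{L-1}$ for $p\le b$.
Hence, for $p\le a/2$,
\[
 \mu_p(\Omega)\le p^{L-1}+\Pr(|E\cap D|\ge L-1)\le(1+|D|^{L-1})p^{L-1}.
\]
Larger values of $p$ are covered by increasing $A$.
\end{IEEEproof}

Together with Lemma~\ref{lem:basic}(c), this already gives a threshold of order at least $\delta^{1/L}$.
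The logarithmic factor comes from the next lemma, which needs no symmetry.

\begin{lemma}
\label{lem:packing}
Let $p\le1/64$ and $\Lambda=\log\frac1{16p}$.
If a binary code has $d\ge\Lambda$ and $P_B(p)>1/2$, then
\[
 d/N\le256\,p\,P_b'(p)/\Lambda .
\]
\end{lemma}
\begin{IEEEproof}
Let $F(E)=\{i : i\in S(E\cup\{i\})\}$, so that $S(E)=F(E)\cap E$.
The set $F(E)$ grows with $E$, and the event $i\in F(E)$ does not depend on whether $i\in E$.
Reading $0/0$ as $0$, we get
\[
 \E\frac{|S(E)|}{|F(E)|}=p\sum_i\E\frac{\mathbf 1\{i\in F(E)\}}{|F(E\cup\{i\})|}\le p .
\]
Also, $\Sigma(E)=\sum_{j\notin E}|S(E\cup\{j\})\setminus S(E)|$ has mean $(1-p)NP_b'(p)$.
By Markov's inequality and $P_B(p)>1/2$, there is an $E$ with
\[
 w:=|S(E)|\ge d,\quad |F(E)|\ge\frac{w}{4p},\quad \Sigma(E)\le4NP_b'(p).
\]

Fix this $E$.
There are at least $w/(8p)$ positions $j\in F(E)\setminus E$.
For each, choose a word $c_j\in\C(E\cup\{j\})$ that is nonzero at $j$.
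These words are linearly independent, and their weights outside $S(E)$ sum to at most $\Sigma(E)$.
So at least $w/(16p)$ of them have weight at most $16p\Sigma(E)/w$ outside $S(E)$.
Call these \emph{light}.

Let $t=\lfloor w/\Lambda\rfloor+1$, so that $t\le2w/\Lambda\le w$.
The number of $t$-sets of light words is at least $(w/(16pt))^t\ge2^{\Lambda t}>2^w$.
Two of these sets have sums that agree on $S(E)$.
The difference of the sums is a nonzero codeword of weight at most
\[
 2t\cdot16p\Sigma(E)/w\le256\,pNP_b'(p)/\Lambda ,
\]
as required.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Let $r\in(0,1)$ and $L=\lceil1/r\rceil$.
There is a $c_r>0$ such that, for all sufficiently small $\delta>0$, every sequence of transitive binary codes with $N\to\infty$, $R\to r$, and $\liminf d/N\ge\delta$ has $p^*\ge c_rH_2(\delta)^{1/L}$.
\end{theorem}
\begin{IEEEproof}
We have $r<1/(L-1)$.
By transitivity, \eqref{eq:area}, and Lemma~\ref{lem:diversity}, there is an $A$ depending only on $r$ such that $P_b(p)\le Ap^L$ for all $p$ and all large $n$.

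We may assume that $p^*<\delta^{1/(2L)}\le1/128$, since $\sqrt\delta\ge H_2(\delta)$ for small $\delta$.
Take any $p_1\in(p^*,\delta^{1/(2L)})$.
By Lemma~\ref{lem:basic}, $P_B(p_1)\to1$ along a subsequence.
For each code in it, some $p\in[p_1,2p_1]$ satisfies $P_b'(p)\le P_b(2p_1)/p_1$.
Applying Lemma~\ref{lem:packing} at this $p$ and letting $n\to\infty$ gives
\begin{equation}
 \delta\log\frac1{32p_1}\le512\limsup P_b(2p_1)\le512A(2p_1)^L. \label{eq:final}
\end{equation}
For small $\delta$, the left side is at least $\delta\log(1/\delta)/(4L)\ge H_2(\delta)/(8L)$.
Now let $p_1$ decrease to $p^*$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove the theorem in the introduction.

\section{Distances That Force Capacity}
\label{sec:force}

\subsection{Large Alphabets}

In this subsection, the field may depend on $n$.

\begin{theorem}
\label{thm:large}
Let $\delta,\delta^\perp>0$ and $r\in(0,1)$, and put
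\[
 \Delta=\frac{\delta}{1-r}+\frac{\delta^\perp}{r}.
\]
\begin{enumerate}[a)]
\item If $\Delta>1$, then every sequence with parameters $(r,\delta,\delta^\perp)$ achieves capacity. This applies at every rate if $\sqrt\delta+\sqrt{\delta^\perp}>1$. Over a fixed field $\F_q$, it suffices that $\Delta>1-1/q$.
\item If $\Delta<1$, then some sequence with these parameters, over growing fields and not necessarily transitive, does not achieve capacity.
\item If $\sqrt\delta+\sqrt{\delta^\perp}<1$ and $r=(1-\delta+\delta^\perp)/2$, then the smallest threshold of a transitive sequence with these parameters is exactly $\sqrt\delta$, which is less than $1-r$. It is attained by cyclic codes over growing fields.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For a), suppose that capacity is not achieved.
Along a subsequence, both $f(1-r)$ and $f^\perp(r)$ are bounded away from $0$.
Lemma~\ref{lem:basic}(c) and~\eqref{eq:dual} give
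\begin{align*}
 d/N&\le(1-1/q)(1-r)\,h(1-r)+o(1),\\
 d^\perp/N&\le(1-1/q)\,r\,\big(1-h(1-r)\big)+o(1).
\end{align*}
Dividing by $1-r$ and $r$ and adding contradicts the hypothesis.
The claim about every rate follows from the Cauchy--Schwarz inequality $\Delta\ge(\sqrt\delta+\sqrt{\delta^\perp})^2$.

For b), choose $a$ with $\delta/(1-r)<a<1-\delta^\perp/r$.
Then choose $r'>r$ with $(1-r')a>\delta$ and $r-r'a>\delta^\perp$.
Take a generator matrix with $K=\lfloor rN\rfloor$ rows, whose first $K_1=\lfloor r'aN\rfloor$ rows vanish outside a set $D$ of $\lfloor aN\rfloor$ columns.
Over a large field, choose the other entries so that every minor that is not identically zero is nonzero.
Then $K$ columns form a basis exactly when at least $K_1$ of them lie in $D$.
Hence $d>|D|-K_1$ and $d^\perp>K-K_1$ for large $N$.
The first $K_1$ rows show that $f(p)\ge a(r'-1+p)-o(1)$, so $p^*\le1-r'<1-r$.

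For c), the inequality $\sqrt\delta<1-r$ is equivalent to $\delta^\perp<(1-\sqrt\delta)^2$.
Let $q$ be odd and $N=q-1$.
Evaluate on $\F_q^*$ the span of the monomials $z^e$ with
\[
 0\le e<\delta^\perp N,\quad\text{or}\quad 0\le e<(1-\delta)N\text{ and $e$ even}.
\]
This cyclic code has rate tending to $r$.
It lies between the Reed--Solomon codes of dimensions $\lceil\delta^\perp N\rceil$ and $\lceil(1-\delta)N\rceil$, so $d\ge\delta N$ and $d^\perp\ge\delta^\perp N$.
Its even polynomials have codimension $\delta N/2+O(1)$ among all words that are constant on the pairs $\{z,-z\}$.
Thus $f(p)\ge(p^2-\delta)/2-o(1)$, and $p^*\le\sqrt\delta$.

Conversely, suppose that a transitive sequence has $p^*<p<\sqrt\delta$.
Pass to a subsequence on which $f(p)$ is bounded away from $0$.
By Lemma~\ref{lem:basic}(c), $h(p)\ge\delta/p-o(1)>p$ for large $n$.
Since $h=h_i$, inequality~\eqref{eq:power} gives $h(s)\ge s$ for all $s\ge p$.
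Equivalently, $h^\perp(t)\le t$ for all $t\le1-p$.
Note that $\sqrt{\delta^\perp}<1-p$.
Lemma~\ref{lem:basic}(c), applied to the duals, now forces $f^\perp(t)\to0$ for every $t<\sqrt{\delta^\perp}$.
Integrating $h^\perp$ gives
\[
 f^\perp(1-p)\le\tfrac12\big((1-p)^2-\delta^\perp\big)+o(1).
\]
By~\eqref{eq:dual} and the value of $r$, this says that $f(p)\le(p^2-\delta)/2+o(1)$.
The right side is eventually negative, a contradiction.
\end{IEEEproof}

Taking $\delta=\delta^\perp$ in c), and using monotonicity in $\delta$, shows that the worst threshold at rate $1/2$ is $\min\{\sqrt\delta,1/2\}$ for $0<\delta\le1/2$.

\subsection{Binary Codes on the Gilbert--Varshamov Bound}

For binary codes of rate $1/2$, Theorem~\ref{thm:large}(a) asks for $\delta+\delta^\perp>1/4$.
The GV bound gives only $2H_2^{-1}(1/2)\approx0.220$.
We close this gap by repeating the argument on a channel with both errors and erasures.

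\begin{theorem}
\label{thm:gv}
Let $r\in(0,1)$.
Every sequence of binary linear codes with parameters $(r,H_2^{-1}(1-r),H_2^{-1}(r))$ achieves capacity on the BEC.
So does every such sequence with parameters $(1/2,\delta,\delta^\perp)$ and $\delta+\delta^\perp\ge0.214$.
\end{theorem}

Put $T=64/81$, $z=1-T$, and $\kappa=1-H_2(1/18)$.
For $0<r\le1/2$, define
\[
 \lambda(r)=\min_{\sqrt z\le v\le1}\frac{1+v}{T}\Big(\frac\kappa r-1+\frac{z^2}{v^2}\Big).
\]

\begin{proposition}
\label{prop:line}
If a binary sequence with parameters $(r,\delta,\delta^\perp)$ and $r\le1/2$ does not achieve capacity, then
\[
 2\delta+2\lambda(r)\delta^\perp\le1-Tr/\kappa .
\]
\end{proposition}
\begin{IEEEproof}
Pass to a subsequence with $f(1-r)\ge c>0$.
Let $\sigma=r/\kappa<1$.
Independently for each $i$, let $\theta_i$ be $8/9$ with probability $\sigma$ and $0$ otherwise, and let the bit $Z_i$ be $1$ with probability $(1-\theta_i)/2$.
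A uniform codeword $X$ is sent, and the receiver sees $\theta$ and $Y=X+Z$.
This channel has capacity $r$, and $H(Z\mid\theta)=(1-r)N$.

\emph{Step 1: the failure carries over to this channel.}
By Mrs.\ Gerber's lemma~\cite{WZ}, the output entropy of a binary symmetric channel is a convex function of its input entropy.
Comparing with the chord, one use of our channel on a bit of entropy $e$ conveys at most $re$ bits.
The BEC of erasure probability $1-r$ conveys exactly $re$.
Apply this conditionally on the other outputs, and exchange the channels one position at a time.
We obtain $H(X\mid Y,\theta)\ge cN$, and hence
\begin{align*}
 H(Y\mid\theta)&=K+(1-r)N-H(X\mid Y,\theta)\\
 &\le(1-c+o(1))N.
\end{align*}

Let $g(y)=\Pr(Y=y\mid\theta)$.
This function is constant on cosets of $\C$, so $g(Y)=g(Z)$.
Changing one pair $(\theta_i,Z_i)$ changes $g(Z)$ by a factor of at most $17$, so $\log g(Y)$ has variance $O(N)$.
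With probability $1-o(1)$, we therefore have
\begin{equation}
 g(Y)\ge2^{-N+cN/2},\qquad \Pr(Z\mid\theta)\le2^{-(1-r)N+cN/4}. \label{eq:typical}
\end{equation}

Let $e_i=\E[(-1)^{X_i}\mid Y_{\sim i},\theta_{\sim i}]$, where $\sim i$ means that position $i$ is omitted.
This variable is independent of $\theta_i$.
Let $u=e_I^2$ for an independent uniform index $I$.
The next two steps bound both distances in terms of $u$.

\emph{Step 2: the minimum distance.}
On the event~\eqref{eq:typical}, the posterior probability of the transmitted word is $2^{-K}\Pr(Z\mid\theta)/g(Y)=o(1)$.
So a sample $X'$ from the posterior differs from $X$ with probability $1-o(1)$, and their expected distance is at least $(1-o(1))d$.

Given $e_i$ and $\theta_i$, the posterior mean of $(-1)^{X_i}$ is $(e_i\pm\theta_i)/(1\pm\theta_ie_i)$ with probability $(1\pm\theta_ie_i)/2$.
It follows that
\[
 2\Pr(X_i\ne X_i')=\E\frac{(1-\theta_i^2)(1-e_i^2)}{1-\theta_i^2e_i^2}.
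\]
Averaging over $i$ gives $2\delta\le\E P(u)+o(1)$, where
\[
 P(u)=(1-\sigma)(1-u)+\frac{\sigma z(1-u)}{1-Tu}.
\]

\emph{Step 3: the dual distance.}
The function $\phi=\sqrt g$ is a unit vector in $\ell^2(\F_2^N)$, and its orthonormal Fourier transform $\hat\phi$ is supported on $\C^\perp$.
Split the sum $\hat\phi(0)=2^{-N/2}\sum_y\sqrt{g(y)}$ according to the first inequality in~\eqref{eq:typical}.
By Cauchy--Schwarz,
\[
 \hat\phi(0)\le2^{-cN/4}+\Pr\big(g(Y)<2^{-N+cN/2}\mid\theta\big)^{1/2},
\]
so $\E\,\hat\phi(0)^2\to0$.
Write $y^{(i)}$ for $y$ with bit $i$ flipped.
Then
\begin{align*}
 \frac1N\sum_{i,y}\phi(y)\phi(y^{(i)})&=\sum_{a\in\C^\perp}\hat\phi(a)^2\Big(1-\frac{2|a|}N\Big)\\
 &\le1-\frac{2d^\perp}N+2\hat\phi(0)^2.
\end{align*}
Given $Y_{\sim i}$ and $\theta$, the two values of $Y_i$ have probabilities $(1\pm\theta_ie_i)/2$.
So $\sum_y\phi(y)\phi(y^{(i)})$ has mean $\E\sqrt{1-\theta_i^2e_i^2}$.
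This gives $2\delta^\perp\le\E Q(u)+o(1)$, where
\[
 Q(u)=\sigma\big(1-\sqrt{1-Tu}\big).
\]

\emph{Step 4: combining the bounds.}
Put $v=\sqrt{1-Tu}\in[\sqrt z,1]$.
Direct substitution gives
\[
 P(0)-P(u)=\frac{\sigma(1-v^2)}{T}\Big(\frac1\sigma-1+\frac{z^2}{v^2}\Big)\ge\lambda(r)Q(u).
\]
Since $P(0)=1-\sigma T$ and $\lambda(r)>0$, the result follows from Steps 2 and 3.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gv}]
By Lemma~\ref{lem:basic}(b), we may assume that $r\le1/2$.
Appendix~\ref{app:numerics} shows that
\begin{equation}
 G(r):=2H_2^{-1}(1-r)+2\lambda(r)H_2^{-1}(r)+\frac{Tr}\kappa-1>0 \label{eq:G}
\end{equation}
for $0<r\le1/2$, and that $\lambda(1/2)\ge1$.
Since $1-T/(2\kappa)<0.428$, both claims follow from Proposition~\ref{prop:line}.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

\subsection{Codes Without Symmetry}
\label{sec:without}

The first inequality in~\eqref{eq:final} does not use transitivity.
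With the trivial bound $P_b(p)\le p$, it shows that binary codes of small relative distance $\delta$ have threshold at least a constant times $H_2(\delta)$.
This order is attained with parameters $(r,\delta,\delta)$.
Take a random code of length $rN/2$ and rate $1-2H_2(2\delta/r)$, and form its direct sum with a random code on the remaining positions that brings the rate to $r$.
The first summand fails above $2H_2(2\delta/r)$.
So the $L$-th root in the main theorem is due to transitivity.

The dual distance, on the other hand, plays no role in Theorem~\ref{thm:lower}.
Requiring it to be at least $\delta N$ changes the worst threshold of transitive codes by at most a constant factor when $\delta$ is small.

\subsection{The Critical Distance for Binary Codes}

Let $\delta_c$ be the supremum of the $\delta$ for which $\tau(1/2,\delta)<1/2$.
Our results give
\[
 0<\delta_c\le0.107<H_2^{-1}(1/2),
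\]
whereas the corresponding value over growing fields is exactly $1/4$.
We have not determined $\delta_c$, nor the best constants in the main theorem.
The factor $4$ in Lemma~\ref{lem:count} is one source of loss, and we do not know whether it can be removed.

\section{Conclusion}

For binary codes of fixed rate $r$ and small relative distance $\delta$, transitivity guarantees an erasure threshold of order $H_2(\delta)^{1/\lceil1/r\rceil}$ and no more, even when the dual is equally good.
Sufficiently large distances on both sides guarantee capacity without any symmetry.
Over growing fields, cyclic codes show that transitivity does not lower the distances needed for a guarantee at every rate.
Over the binary field, the distances of a random linear code are already enough.

\appendices
\section{Proof of Inequality~\eqref{eq:G}}
\label{app:numerics}

We have $\kappa\approx0.69046$, $\beta:=T/\kappa\approx1.14435$, and $\sqrt z\approx0.45812$.
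The function minimized in the definition of $\lambda(r)$ is convex in $v$.
Its derivative at $v=\sqrt z$ has the sign of $\kappa/r-1-2\sqrt z-z$, which is positive for $r\le0.32$.
Hence
\begin{equation}
 \lambda(r)=(1+\sqrt z)\Big(\frac1{\beta r}-1\Big)\qquad(r\le0.32). \label{eq:lambda}
\end{equation}
At $r=1/2$, we have $2\kappa-1>0.38$ and $z^2>0.044$.
By the AM--GM inequality,
\[
 0.095v+\frac{0.044}{v}\ge0.129,\qquad 0.285v+\frac{0.044}{v^2}\ge0.288 .
\]
So $(1+v)(0.38+0.044/v^2)\ge0.797>T$, and $\lambda(1/2)\ge1$.

\emph{The range $r\le0.15$.}
Pinsker's inequality gives $1-2H_2^{-1}(1-r)\le\sqrt{2r\ln2}<1.178\sqrt r$.
From $\ln y\le(6/e)y^{1/6}$, we get $H_2(t)\le t\log(e/t)\le3.77\,t^{5/6}$, and so $H_2^{-1}(r)\ge0.2\,r^{6/5}$.
By~\eqref{eq:lambda}, $r\lambda(r)\ge1.05$.
The weighted AM--GM inequality now gives
\begin{align*}
 2\lambda(r)H_2^{-1}(r)+\beta r&\ge0.42\,r^{1/5}+1.14\,r\\
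 &\ge0.672^{5/8}\,3.04^{3/8}\sqrt r>1.18\sqrt r .
\end{align*}
Thus $G(r)>0$.

\emph{The range $0.15\le r\le0.5$.}
For $\omega>1$, the tangent to $H_2$ at $1/(1+\omega)$ gives
\[
 H_2^{-1}(y)\ge t_\omega(y):=\frac{y-\log(1+1/\omega)}{\log\omega}.
\]
Hence $G(r)$ is at least
\[
 G_{\omega,\omega'}(r)=2t_\omega(1-r)+2\lambda(r)t_{\omega'}(r)+\beta r-1 .
\]
Where $t_{\omega'}(r)\ge0$, the product $\lambda(r)t_{\omega'}(r)$ is a minimum of functions of the form $a_0+a_1r-a_2/r$ with $a_2>0$.
So $G_{\omega,\omega'}$ is concave there, and it is enough to check the endpoints of an interval.
The table gives lower bounds for $G_{\omega,\omega'}$ at the endpoints, computed from~\eqref{eq:lambda} and $\lambda(1/2)\ge1$.
On each interval, $t_{\omega'}(r)>0$.
\begin{center}
\begin{tabular}{ccccc}
\hline
interval & $\omega$ & $\omega'$ & left end & right end\\
\hline
$[0.15,0.24]$ & $3$ & $32$ & $0.017$ & $0.011$\\
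$[0.24,0.32]$ & $4$ & $20$ & $0.014$ & $0.015$\\
$[0.32,0.50]$ & $6$ & $11$ & $0.003$ & $0.003$\\
\hline
\end{tabular}
\end{center}
All six values are positive, which proves~\eqref{eq:G}.

\end{document}
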